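\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{When can preferential attachment be told apart from hidden fitness?\\
A moment criterion for nonlinear and time-varying attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether network data can show that a high degree causes new edges. The competing explanation is a hidden fitness which may vary arbitrarily over vertices and time, but does not react to the edges and spreads most choices over many vertices. We study preferential attachment with vertex-steps and edge-steps, linearly many vertices, and a regular attachment function of at most linear growth. For an attachment function that is constant in time we obtain a complete answer. If it is a Bernstein sequence, such as $d^\alpha$ with $0\le\alpha\le1$, then the whole time-stamped history has exactly the law of a hidden fitness model. Otherwise one test rejects all hidden fitness models, and a single unlabelled snapshot suffices if vertices arrive throughout. For time-varying attachment functions we give a Stieltjes moment criterion. For the history, it is necessary and sufficient when the normalizing sums obey a law of large numbers, and also when the function is piecewise constant in time.
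\end{abstract}

\section{Introduction}

Citation networks, the web and social networks grow over time, and their well connected vertices tend to collect further edges. The preferential attachment model \cite{BA} explains this by feedback: an edge raises a degree, and the higher degree attracts more edges. A statistical theory has been built on this explanation. It covers the estimation of the attachment function \cite{GVCH} and the detection of change points, either from the evolution of the network \cite{BJN,BBC,ZTP} or from the final graph \cite{BBCH,DGX}. These results take the feedback for granted.

There is a second explanation. Vertices may differ in a hidden fitness \cite{CCDM}, which may itself change over time. The degree then predicts new edges without causing them. The difference matters in practice, since giving a vertex an extra edge improves its prospects only under the first explanation. This is the network form of the old problem of true and spurious contagion \cite{Feller,BN,Cane}. We determine, for a wide class of attachment mechanisms, whether the data can separate the two explanations.

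\subsection{The models and motivation}

Our starting point is the scheme of Zhang, Tian and Pan \cite{ZTP}, who gave the model of Chung and Lu \cite{CL} the time-varying weights $d+a_t$. We allow a general weight $f(s,d)$, where $s\in(0,1]$ is rescaled time and $d\ge1$ is the degree.

Fix a horizon $T$ and a deterministic schedule $y_1,\dots,y_T\in\{0,1\}$, which may depend on $T$. The graph $G_0$ is one vertex of degree one. Write $V_t$ for the vertex set of $G_t$, $v_t=|V_t|$, and $d_t(u)$ for the degree of $u$ in $G_t$. To \emph{select} a vertex at step $t$ means to draw $u\in V_{t-1}$ with probability
\[
f(t/T,d_{t-1}(u))/S_t,\qquad S_t=\sum_{v\in V_{t-1}}f(t/T,d_{t-1}(v)).
\]
There are two operations.
\begin{itemize}
\item Vertex-step ($y_t=1$): select a vertex and join it to a new vertex, called its child.
\item Edge-step ($y_t=0$): select two vertices independently and join them. A loop adds two to the degree.
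\end{itemize}
Vertices are labelled in order of birth. Let $e_t\in V_{t-1}^{2-y_t}$ record the selections at step $t$. We call $H_T=(e_1,\dots,e_T)$ the \emph{history}, and the unlabelled multigraph $G_T$ the \emph{snapshot}. The first assumption is that of \cite{ZTP}.

\begin{assumption}\label{A1}
There is $p\in(0,1]$ such that $v_t\ge pt$ for all $t\le T$ and all $T$.
\end{assumption}

\begin{assumption}\label{A2}
There are constants $0<c_0\le C_0$ such that the following hold.
\begin{itemize}
\item[(i)] $f(s,1)\le C_0$ and $|f(s,d+1)-f(s,d)|\le C_0$. Moreover $f(s,d)=\beta(s)(d-1)+\tilde f(s,d)$, where $0\le\beta\le C_0$, $\tilde f\ge c_0$ and $\sup_s\tilde f(s,d)=o(d)$.
\item[(ii)] There are $0=s_0<\dots<s_q=1$ such that the functions $\log f(\cdot,d)$, $d\ge1$, are uniformly equicontinuous on each $(s_{i-1},s_i]$.
\end{itemize}
\end{assumption}

Assumption \ref{A2} covers every positive, nondecreasing, concave $f(d)$, and finitely many changes between such functions. It also covers $d+a(s)$ when $\inf a>-1$ and $a$ is uniformly continuous on each $(s_{i-1},s_i]$. The next assumption is used only for the snapshot.

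\begin{assumption}\label{A3}
$\liminf_{T}(v_{\lfloor sT\rfloor}-v_{\lfloor rT\rfloor})/T>0$ whenever $0\le r<s\le1$.
\end{assumption}

We now describe the competing models, which use the same schedule.

\begin{definition}
A \emph{feedback-free model} $P^*$ first draws a hidden array $W=(w_1,\dots,w_T)$ from an arbitrary law, where $w_t$ is a probability distribution on $V_{t-1}^{2-y_t}$. Given $W$, the $e_t$ are independent with laws $w_t$. Put
\[
w_t(v)=P^*(v\in e_t\mid W),\qquad \kappa(W)=\frac1T\sum_{t=1}^T\sum_v w_t(v)^2\le 2 .
\]
\end{definition}

This class allows fitness, aging, bursts, common shocks and latent communities, with any dependence between vertices. Some restriction is needed, since point masses $w_t$ reproduce every law. We require only that $\kappa(W)$ be small, which means that at most steps no single vertex is likely to be selected.

\begin{definition}\label{D2}
The attachment model is \emph{confounded} if, for every $T$, some feedback-free model gives $H_T$ exactly the same law, and $E^*\kappa(W)\to0$ as $T\to\infty$.

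Its feedback is \emph{certifiable} from the history (or the snapshot) if there are $\delta,c>0$ and tests based on the history (or the snapshot) with two properties. Under the attachment model they reject with probability tending to one. For all large $T$ and every feedback-free model $P^*$, they reject with probability at most $P^*(\kappa(W)>\delta)+e^{-cT}$.
\end{definition}

The two properties exclude each other, and our aim is to decide which one holds.

The closest earlier result is the P\'olya urn representation \cite{BBCS,Sen}. It shows that affine attachment with a time-independent offset is equivalent to attachment with hidden weights. It rests on exchangeability, which fails for nonlinear and for time-varying $f$. For point processes, Kingman \cite{Kingman} characterized the renewal processes that are Cox processes, and the recent preprint \cite{Hawkes} treats linear Hawkes processes. The opposite imitation, of heterogeneity by reinforcement, is studied in \cite{GSR}. Snapshot tests between static Chung--Lu graphs and linear attachment appear in \cite{HW}.

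Our tests use the idea of refuting hidden-variable models by nonnegative polynomials. This idea is familiar from photon counting \cite{Clauser} and was applied to social contagion by Ver Steeg and Galstyan \cite{VG}. Moment problems have also been used for identification in panel data \cite{DGK}.

\subsection{Organization of the paper}

Section 2.1 treats attachment functions that are constant in time. Section 2.2 states the general criterion and Section 2.3 describes the test statistics. Section 3 applies the criterion to models with change points. All proofs are collected in the Appendix.

\section{Main results}

\subsection{An attachment function without change point}

A positive sequence $f(1),f(2),\dots$ is a \emph{Bernstein sequence} if $(-1)^{j-1}\Delta^jf\ge0$ for all $j\ge1$, where $\Delta f(d)=f(d+1)-f(d)$. By Hausdorff's moment theorem, applied to $\Delta f$, this is equivalent to
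\begin{equation}\label{bern}
f(k+1)=f(1)+bk+\int_{[0,1)}(1-z^k)\,\pi(dz),\qquad k\ge0,
\end{equation}
for some $b\ge0$ and some measure $\pi$ with $\int(1-z)\,\pi(dz)<\infty$. Throughout, $0^0=1$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A2} hold and that $f(s,d)=f(d)$.
\begin{itemize}
\item[(a)] If $f$ is a Bernstein sequence, the model is confounded.
\item[(b)] Otherwise feedback is certifiable from the history. If Assumption \ref{A3} also holds, it is certifiable from the snapshot.
\end{itemize}
\end{theorem}

The sequences $d+a$, $\log(1+d)$ and $d^\alpha$ with $0\le\alpha\le1$ are Bernstein. For these rules, every estimator of $f$ has exactly the same distribution on a network in which degrees have no effect at all. The sequences $\min(d,3)$ and $\sqrt{d^2+1}$ are not Bernstein, so their feedback is certifiable. In particular, concavity does not decide the question.

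The general construction behind (a) lets $w_t$ be a point mass at a vanishing fraction of the steps. For trees there is also a direct representation by independent fitness paths.

\begin{proposition}\label{P1}
Let $f$ be a Bernstein sequence. There is a random nondecreasing function $\lambda:[0,\infty)\to[0,\infty)$ such that the Poisson process with random intensity $\lambda$ has the law of the pure birth process with successive rates $f(1),f(2),\dots$.

Consequently, let every vertex receive an independent copy of $\lambda$ at birth and produce children at rate $\lambda(\mathrm{age})$. Observed at successive births, this population is the attachment model with function $f$ and $y_t\equiv1$.
\end{proposition}

\subsection{The criterion for a time-varying attachment function}

When $f$ varies, the speed of the selections matters. For $(t-1)/T<s\le t/T$ put
\[
\rho_T(s)=\frac{(2-y_t)T}{S_t},\qquad \sigma_T(s)=\frac{y_tT}{S_t},\qquad \nu_T(s)=y_t .
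\]
We call $\omega_T=(\rho_T,\sigma_T,\nu_T)$ the \emph{clock}. Since $c_0\le f(s,d)\le C_0d$, we have
\begin{equation}\label{Sbound}
c_0pt/2\le S_t\le 2C_0t .
\end{equation}
Let $c_1=1/(2C_0)$ and $C_1=4/(c_0p)$. Then $\omega_T$ lies in the set $\mathcal K$ of measurable triples $(\rho,\sigma,\nu)$ with
\[
0\le\nu\le1,\qquad c_1\nu\le\sigma\le\rho,\qquad c_1\le\rho(s)\le C_1/s .
\]
We give $\mathcal K$ the topology of convergence of integrals over compact subintervals of $(0,1]$. It is compact and metrizable.

Call $\omega$ a \emph{limit clock} if $\limsup_TP(\omega_T\in U)>0$ for each neighbourhood $U$ of $\omega$. The limit clocks form a nonempty compact set $\Omega$. By compactness of $\mathcal K$,
\begin{equation}\label{near}
P(\omega_T\in U)\to1\quad\text{for every open }U\supset\Omega .
\end{equation}

For a given clock, $0<r\le s\le1$ and $k\ge0$, define
\begin{equation}\label{MR}
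M_s(k)=\prod_{d=1}^kf(s,d),\qquad
R_{r,s}(k)=\frac{M_r(k)}{M_s(k)}\exp\Big(-\int_r^sf(x,k+1)\rho(x)\,dx\Big).
\end{equation}
A sequence is \emph{Stieltjes} if it is the moment sequence of a finite measure on $[0,\infty)$. The criterion is the following condition on a clock.
\begin{itemize}
\item[(S)] The sequence $(M_1(k))_{k\ge0}$ is Stieltjes, and so is $(R_{r,s}(k))_{k\ge0}$ for all $0<r<s\le1$.
\end{itemize}

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A2} hold.
\begin{itemize}
\item[(a)] If (S) holds for every limit clock, the model is confounded.
\item[(b)] If (S) fails for every limit clock, feedback is certifiable from the history.
\end{itemize}
\end{theorem}

Suppose that $\sum_{rT<t\le sT}(2-y_t)/S_t$ converges in probability to a constant for all $0<r<s\le1$. Then all limit clocks have the same $\rho$, and Theorem \ref{T2} is a complete dichotomy. This law of large numbers is not needed in Theorems \ref{T1}, \ref{T4} and \ref{T5}, because there (S) does not depend on the clock.

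For the snapshot we drop the first term of each $R_{r,s}$.
\begin{itemize}
\item[(S$'$)] The sequence $(M_1(k))_{k\ge0}$ is Stieltjes, and so is $(R_{r,s}(k+1))_{k\ge0}$ for all $0<r<s\le1$.
\end{itemize}

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. If (S$'$) fails for every limit clock, feedback is certifiable from the snapshot.
\end{theorem}

\subsection{The test statistics}

Let $Q(z)=\sum_{\mathbf n}q_{\mathbf n}z_1^{n_1}\cdots z_L^{n_L}$ be a polynomial. Give every step a type in $\{0,\dots,L\}$, and let $n_j$ be the number of steps of type $j$ that select $v$. The score of $v$ is the bounded quantity
\[
g_Q(v)=q_{\mathbf n}\,n_1!\cdots n_L!\;\mathbf 1\{n_0=0\},\qquad \mathbf n=(n_1,\dots,n_L).
\]
We use two ways of assigning types. In both, a step that is given no other type has type $0$.
\begin{itemize}
\item \emph{Window statistic.} Fix $r_0\in(0,1)$ and disjoint intervals $I_1,\dots,I_L\subset(r_0,1]$. Step $t$ has type $j$ if $t/T\in I_j$ and $e_t$ is not a loop. Let $D=\sum_{v\in V_{\lfloor r_0T\rfloor}}g_Q(v)$.
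\item \emph{Spider statistic.} A vertex-step has type $j$ if, at time $T$, its new vertex and the descendants of that vertex form a path of $j$ vertices starting at the new vertex, and no edge-step has selected any of them. Let $D=\sum_{v\in V_T}g_Q(v)$.
\end{itemize}

The spider statistic is a weighted count of small pendant trees made of paths with a common top vertex. Up to a bounded error it is a function of the snapshot, as we verify in the proof of Theorem \ref{T3}.

\begin{lemma}\label{Lnull}
Let $Q\ge0$ on $[0,\infty)^L$, let $D$ be either statistic, and let $\varepsilon>0$. There are $\delta,c>0$ such that, for every $T$ and every feedback-free model,
\[
P^*(D\le-\varepsilon T\mid W)\le e^{-cT}\quad\text{on the event }\{\kappa(W)\le\delta\}.
\]
\end{lemma}

Our tests reject when one of finitely many such statistics falls below $-\varepsilon T$. The statistics are chosen to have power against the given attachment model, while their level is controlled by Lemma \ref{Lnull} alone. We do not optimize the constants, and the spiders that we use may be rare.

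\section{Extensions with change points}

\subsection{Finitely many change points}

The next result treats changes between general attachment functions, as in \cite{BBC}.

\begin{theorem}\label{T4}
Suppose that Assumptions \ref{A1}--\ref{A2} hold and that $f(s,d)=f_i(d)$ for $s\in(s_{i-1},s_i]$. The model is confounded if and only if every $f_i$ is a Bernstein sequence and
\[
k\mapsto\prod_{d=1}^k\frac{f_i(d)}{f_{i+1}(d)}
\]
is Stieltjes for every $1\le i<q$. Otherwise feedback is certifiable from the history.
\end{theorem}

\subsection{The direction and the speed of a change}

In two standard families, only the direction of the change matters. The second family is the model of \cite{ZTP}.

\begin{theorem}\label{T5}
Suppose that Assumptions \ref{A1}--\ref{A2} hold.
\begin{itemize}
\item[(a)] Let $f(s,d)=d^{\alpha(s)}$, where $\alpha$ is a step function with values in $[0,1]$. The model is confounded if and only if $\alpha$ is nonincreasing.
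\item[(b)] Let $f(s,d)=d+a(s)$. The model is confounded if and only if $a$ is nondecreasing.
\end{itemize}
In either family, if the model is not confounded, feedback is certifiable from the history. Under Assumption \ref{A3} it is then also certifiable from the snapshot.
\end{theorem}

In these families, feedback can thus be demonstrated exactly when the preference for high degrees strengthens at some time.

In general the speed matters too. Let $f(s,1)=\chi(s)\le1$ and $f(s,d)=1$ for $d\ge2$. Both sequences in \eqref{MR} are constant for $k\ge1$, so (S) reduces to $R_{r,s}(0)\ge R_{r,s}(1)$, that is,
\[
\log\chi(r)-\log\chi(s)\le\int_r^s(1-\chi(x))\rho(x)\,dx\qquad\text{for all }r<s .
\]
Hidden fitness can therefore imitate a slow decline in the weight of the leaves, but not a fast one. In this example (S$'$) always holds. We leave open what a snapshot can certify when (S) fails and (S$'$) holds.

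\section*{Appendix: The proofs}

Constants $c,C$ may change from line to line. We use Stieltjes' theorem \cite{Sch}: a real sequence $(a_k)_{k\ge0}$ is Stieltjes if and only if
\begin{equation}\label{hankel}
\sum_{i,j=0}^nc_ic_j\,a_{m+i+j}\ge0\qquad\text{for }m\in\{0,1\},\ n\ge0,\ (c_i)\in\mathbb R^{n+1}.
\end{equation}
Stieltjes sequences are closed under shifts, products, nonnegative mixtures and pointwise limits. Note also that $R_{r,s}(k)R_{s,x}(k)=R_{r,x}(k)$.

\subsection*{The proof of the feedback-free representation}

We first show that a small set of vertices cannot carry many edges.

\begin{lemma}\label{Lmom}
Under Assumptions \ref{A1}--\ref{A2} there is $\gamma>0$ such that $E\sum_vd_T(v)^{1+\gamma}\le CT$.
\end{lemma}

\begin{proof}
Put $k_t(v)=d_t(v)-1$ and $N_t=\sum_vk_t(v)=\sum_{i\le t}(2-y_i)\in[t,2t]$. With $\beta=\beta(t/T)$, we have
\[
S_t\ge\beta N_{t-1}+c_0v_{t-1}\ge(\beta+c_0p/2)N_{t-1}.
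\]
Define $\gamma$ by $1-2\gamma=(C_0+c_0p/4)/(C_0+c_0p/2)$. Choose $K$ so that, for $k\ge K$,
\[
\sup_s\tilde f(s,k+1)\le c_0pk/4,\qquad (k+2)^\gamma\le(1+\gamma^2)k^\gamma .
\]
For $t\ge2$, a given selection picks a vertex with $k_{t-1}(v)=k\ge K$ with probability at most $(1-2\gamma)k/N_{t-1}$.

Let $\Psi_t=\sum_vk_t(v)^{1+\gamma}$. Each selection of $v$ at step $t$ raises this sum by at most $(1+\gamma)(k_{t-1}(v)+2)^\gamma$. Since $(1-2\gamma)(1+\gamma)(1+\gamma^2)\le1-\gamma$,
\[
E\Psi_t\le E\Psi_{t-1}+(N_t-N_{t-1})\Big[(1-\gamma)\frac{E\Psi_{t-1}}{N_{t-1}}+2(K+2)\Big].
\]
As $\Psi_1\le2N_1$, induction gives $E\Psi_t\le2(K+2)N_t/\gamma$.
\end{proof}

By H\"older's inequality, every random vertex set $\mathcal E$ satisfies
\begin{equation}\label{holder}
E\sum_{v\in\mathcal E}d_T(v)\le CT\,(E|\mathcal E|/T)^{\gamma/(1+\gamma)} .
\end{equation}
In particular $E\max_vd_T(v)\le CT^{1/(1+\gamma)}$. By \eqref{Sbound}, for any $U\subset V_{t-1}$ determined by the past,
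\begin{equation}\label{hit}
P(e_t\text{ meets }U\mid e_1,\dots,e_{t-1})\le\frac Ct\sum_{v\in U}d_{t-1}(v).
\end{equation}
Likewise, step $t$ is a loop with conditional probability at most $C\max_vd_{t-1}(v)/t$. So the expected number of loops is $o(T)$.

\begin{proof}[Proof of Theorem \ref{T2}(a)]
We sample $H_T$ from the attachment model and then add auxiliary variables, given which the steps are independent. The holding times below come from the embedding of Athreya and Karlin \cite{AK}. The random removal of a small interaction is in the spirit of \cite{ES}.

Fix $\eta\in(0,1)$. Take a partition $\eta=r_0<\dots<r_m=1$ that contains the points $s_i>\eta$ and has mesh at most $h$, where $h\le1$ will depend on $\eta$. Let $B_i=\{t:r_{i-1}<t/T\le r_i\}$.

\emph{Step 1: factorization over vertices.}
Given $H_T$, let $\tau_t$ be independent Gamma variables with shape $2-y_t$ and rate $S_t$. The normalizing sums cancel, and $(H_T,\tau)$ has density $\prod_t\tau_t^{1-y_t}\prod_vJ_v$. Here
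\[
J_v=\prod_{t>b(v)}f(t/T,d_{t-1}(v))^{\,d_t(v)-d_{t-1}(v)}\,e^{-\tau_tf(t/T,d_{t-1}(v))},
\]
and $b(v)$ is the birth step of $v$. The factor $J_v$ depends only on $\tau$ and on the steps that select $v$.

Write $\tau(B_i)=\sum_{t\in B_i}\tau_t$. Given $H_T$, this sum has mean $\int_{r_{i-1}}^{r_i}\rho_T+O(1/T)$ and variance $O(1/T)$. By \eqref{near} and compactness, there is a finite list of limit clocks such that, with probability tending to one, some member satisfies
\begin{equation}\label{good}
\Big|\tau(B_i)-\int_{r_{i-1}}^{r_i}\rho\Big|\le h/m,\qquad 1\le i\le m .
\end{equation}
In that case call $\tau$ \emph{good}, and define $R$ with the first such member. For good $\tau$ we have $\tau(B_i)\le C_\eta h$ and $\sum_i\tau(B_i)\le C_\eta$, where $C_\eta$ does not depend on the partition.

\emph{Step 2: comparison with a mixture of products.}
Call $v$ \emph{eligible} if $\tau$ is good, $b(v)>\eta T$ and $v$ has no loop. Consider such a $v$, with $b(v)\in B_{i_0}$. Let $A_v=\{t_1<\dots<t_k\}$ be the set of steps that select it, so that $d_T(v)=k+1$. Put $k_i=|A_v\cap[1,r_iT]|$ and
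\[
\tilde J_v=M_1(k)\prod_{i=i_0}^{m-1}R_{r_i,r_{i+1}}(k_i).
\]
If $t_j\in B_{i(j)}$, then \eqref{MR} gives
\[
\tilde J_v=\prod_{j=1}^kf(r_{i(j)},j)\;\exp\Big(-\sum_{i=i_0}^{m-1}\int_{r_i}^{r_{i+1}}f(x,k_i+1)\rho(x)\,dx\Big).
\]
Let $\varpi$ be the modulus of continuity in Assumption \ref{A2}(ii). The product above differs from $\prod_jf(t_j/T,j)$ by a factor at most $e^{k\varpi(h)}$. To compare the exponents of $J_v$ and $\tilde J_v$, we make four replacements.
\begin{itemize}
\item Removing the block $B_{i_0}$ costs at most $C_\eta h(k+1)$.
\item Replacing $d_{t-1}(v)$ by $k_i+1$ on each $B_{i+1}$ costs at most $C_0\sum_i(k_{i+1}-k_i)\tau(B_{i+1})\le C_\eta hk$.
\item Moving the time argument of $f$ to the right end of its block, in both exponents, costs at most $C_\eta(e^{\varpi(h)}-1)(k+1)$.
\item Replacing each $\tau(B_{i+1})$ by the integral of $\rho$ costs at most $C_0h(k+1)$, by \eqref{good}.
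\end{itemize}
We can therefore fix $h$ so that, for all eligible $v$ and all $A_v$,
\begin{equation}\label{compare}
|\log J_v-\log\tilde J_v|\le\eta\,d_T(v).
\end{equation}

By (S), there are finite measures on $[0,\infty)$ with moment sequences $M_1$ and $R_{r_i,r_{i+1}}$, $i_0\le i<m$. Take their product, with coordinates $Y$ and $Z_i$. Let $\mu_v$ be its image under the map to the function
\[
\lambda(t)=Y\prod_{j=i}^{m-1}Z_j,\qquad t\in B_i,\quad i_0\le i\le m .
\]
Since $\prod_{t\in A_v}\lambda(t)=Y^k\prod_iZ_i^{k_i}$, we obtain
\begin{equation}\label{mix}
\tilde J_v=\int\prod_{t\in A_v}\lambda(t)\,\mu_v(d\lambda).
\end{equation}
The measure $\mu_v$ depends on $\tau$ and $b(v)$, but not on $H_T$.

\emph{Step 3: the hidden variable.}
Given $(H_T,\tau)$, declare each vertex \emph{ordinary}, independently, with probability
\[
p_v=e^{-\eta d_T(v)}\tilde J_v/J_v\quad\text{if $v$ is eligible},\qquad p_v=0\quad\text{otherwise}.
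\]
By \eqref{compare}, $e^{-2\eta d_T(v)}\le p_v\le1$ for eligible $v$. Let $\mathcal E$ be the set of the other vertices. For each ordinary $v$, draw $\lambda_v$ independently from $\tilde J_v^{-1}\prod_{t\in A_v}\lambda(t)\,\mu_v(d\lambda)$, which is a probability measure by \eqref{mix}. With the $\mu_v$ as reference measures, the joint density of all the variables is
\begin{equation}\label{joint}
\prod_t\tau_t^{1-y_t}\prod_{v\in\mathcal E}J_v(1-p_v)\prod_{v\notin\mathcal E}\Big[\mathbf 1\{v\text{ eligible}\}\,e^{-\eta d_T(v)}\prod_{t\in A_v}\lambda_v(t)\Big].
\end{equation}

Let $F$ be the set of steps that select a vertex of $\mathcal E$. Condition on
\[
\Xi=\big(\tau,\ \mathcal E,\ (\lambda_v)_{v\notin\mathcal E},\ F,\ (e_t)_{t\in F}\big).
\]
This fixes the first two products in \eqref{joint}, and it fixes $\sum_{v\notin\mathcal E}d_T(v)$. The conditional law of $(e_t)_{t\notin F}$ is therefore proportional to
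\begin{equation}\label{product}
\prod_{t\notin F}\Big[\mathbf 1\{e_t\text{ avoids }\mathcal E\text{ and is not a loop}\}\prod_{u\in e_t}\lambda_u(t)\Big].
\end{equation}
So all steps are independent given $\Xi$. Let $W$ be the array of their conditional laws. Drawing $W$ first and the steps afterwards is a feedback-free model, and it gives $H_T$ exactly its original law.

\emph{Step 4: the bound on $\kappa(W)$.}
We have $1-p_v\le2\eta d_T(v)$ for eligible $v$, and $\sum_vd_T(v)=2T+1$. The expected number of ineligible vertices is at most $\eta T+o(T)$. Hence $E|\mathcal E|\le5\eta T+o(T)$. Since $|F|\le\sum_{v\in\mathcal E}d_T(v)$, \eqref{holder} gives
\[
\limsup_TE|F|/T\le C\eta^{\gamma/(1+\gamma)} .
\]

For $t>\eta T$, let $t'$ be the next step in the same block with $y_{t'}=y_t$. It exists for all but at most $2m$ values of $t$. The map $t\mapsto t'$ is injective, and $\sum_t(t'-t)\le2T$.

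Suppose that $t,t'\notin F$. Each $\lambda_v$ is constant on blocks, so by \eqref{product} the law $w_t$ is $w_{t'}$ conditioned on selecting only from $V_{t-1}$. Let $\theta_t$ be the $w_{t'}$-probability of selecting outside $V_{t-1}$. Then $(1-\theta_t)w_t(v)\le w_{t'}(v)$, and hence
\[
\sum_vw_t(v)^2\le\sum_vw_t(v)w_{t'}(v)+2\theta_t .
\]
The expectations of the terms on the right can be computed in the attachment model. The first is the expected number of vertices shared by $e_t$ and $e_{t'}$. By \eqref{hit}, it is at most $CE\max_vd_T(v)/(\eta T)=o(1)$. The vertices of $V_{t'-1}\setminus V_{t-1}$ have total degree at most $2(t'-t)$ in $G_{t'-1}$, so $E\theta_t\le C(t'-t)/(\eta T)$.

At all other steps we use $\sum_vw_t(v)^2\le2$. Altogether,
\[
E\kappa(W)\le2\eta+4E|F|/T+o(1).
\]
Letting $\eta$ tend to zero slowly enough as $T\to\infty$ completes the proof.
\end{proof}

\subsection*{The proofs about the test statistics}

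\begin{proof}[Proof of Lemma \ref{Lnull}]
Condition on $W$ throughout. We begin with a Poisson computation. If $n_0,\dots,n_L$ are independent Poisson variables with means $z_0,\dots,z_L$, the expected score is
\[
e^{-z_0-\dots-z_L}\,Q(z_1,\dots,z_L)\ge0 .
\]
Now consider independent trials, where trial $t$ produces one point of some type with probability $w_t(v)$ and nothing otherwise. Replace each trial by a Poisson number of points with the same mean and independent types. As in \cite{LeCam}, this changes the law by at most $\sum_tw_t(v)^2$ in total variation. The expected score of the original trials is thus at least
\begin{equation}\label{lecam}
-C\sum_tw_t(v)^2 .
\end{equation}
For the window statistic this applies directly, and gives $E^*(D\mid W)\ge-CT\kappa(W)$.

For the spider statistic, the type of a step depends on later steps, so we decouple first. Choose $K\ge1$ with $\sum_jjn_j\le K$ for every monomial of $Q$. Fix $v$. Define $\bar H=(\bar e_t)$ by redrawing each step that selects $v$ from $w_t$ conditioned on not selecting $v$. Steps with $w_t(v)=1$ are left unchanged. Then $\bar H$ is independent of the set $A_v$ of steps that select $v$ in $H_T$. Let $\bar g(v)$ be the score computed from $A_v$ with the types read from $\bar H$. Conditioning on $\bar H$ shows that the bound \eqref{lecam} holds for $\bar g(v)$.

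Suppose that $\bar g(v)\ne g_Q(v)$. Then one of the two scores is nonzero, so $A_v$ contains only vertex-steps. Let $U_v$ be the set of proper descendants of $v$ in $H_T$. Each child of $v$ keeps all its descendants in $\bar H$, so $|U_v|\le K$ whichever score is nonzero. Moreover $\bar e_t\in U_v$ for some $t\in A_v$. Otherwise the steps that select vertices of $U_v$ would be the same in both histories, and the scores would agree.

Let $m_t=\max_uw_t(u)$. Given $H_T$, with $|U_v|\le K$ and $t\in A_v$ a vertex-step, the event $\bar e_t\in U_v$ has probability at most $2Km_t$. Indeed, the bound is trivial if $m_t\ge1/2$, and otherwise the probability is at most $Km_t/(1-m_t)$. Each vertex-step lies in exactly one $A_v$. Hence
\[
\sum_vP^*\big(\bar g(v)\ne g_Q(v)\mid W\big)\le2K\sum_tm_t\le2KT\sqrt{\kappa(W)} .
\]
Thus $E^*(D\mid W)\ge-CT\sqrt{\kappa(W)}$ for both statistics.

Finally, change one step from $e_t$ to $e_t'$. At most four window scores change. If the spider score of $v$ changes, it is nonzero in one of the two histories. In that history, $v$ is at most $K$ generations above a vertex of $e_t$ or $e_t'$. So at most $8(K+1)$ spider scores change. Choose $\delta$ with $C\sqrt\delta\le\varepsilon/2$ and apply the bounded differences inequality \cite{McD}.
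\end{proof}

Next we find the value of the statistics in the attachment model. For $\omega\in\mathcal K$, consider the following branching process on $(0,1]$. An individual is born with degree one. At time $x$ and degree $d$, it is selected at rate $f(x,d)\rho(x)$, and each selection raises its degree by one. With probability $\sigma(x)/\rho(x)$ the selection counts as a vertex-step and produces a child, which evolves independently. Otherwise it counts as an edge-step.

Let $E_{\omega,b}$ refer to an individual born at time $b$, and put
\[
\Lambda_\omega(Q)=\int\nu(b)\,E_{\omega,b}[g_Q]\,db .
\]
The integral is over $(0,r_0]$ for a window statistic and over $(0,1]$ for a spider statistic.

\begin{lemma}\label{Llln}
Under Assumptions \ref{A1}--\ref{A2}, the map $\omega\mapsto\Lambda_\omega(Q)$ is continuous on $\mathcal K$, and $D/T-\Lambda_{\omega_T}(Q)\to0$ in probability in the attachment model.
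\end{lemma}

\begin{proof}
Births before time $\varepsilon T$ contribute $O(\varepsilon)$ to $D/T$ and, uniformly in $\omega$, to $\Lambda_\omega(Q)$. So it suffices to treat later births, for fixed $\varepsilon>0$.

Give each such vertex a state. For a window statistic, the state is its current vector of type counts, and the vertex is discarded at its first selection of type $0$. For a spider statistic, the state is the shape of its rooted tree of descendants, and the vertex is discarded when an edge-step selects from this tree. A vertex is also discarded once its counts or its tree exceed the largest size that gives a nonzero score. Finitely many states remain, and each state determines the degrees of the vertices involved.

Let $Z_t$ be the vector of state counts, and let $\mathbf z$ be the unit vector of the newborn state. By \eqref{Sbound},
\[
E(Z_t-Z_{t-1}\mid e_1,\dots,e_{t-1})=T^{-1}A^{\omega_T}(t/T)Z_{t-1}+y_t\mathbf z+O(1/T).
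\]
For a window statistic, the source term is switched off after $r_0T$. Here $A^\omega=\rho A_1+\sigma A_2$ is the rate matrix of the states in the branching process, where $A_1,A_2$ are bounded and piecewise uniformly continuous. The error comes from edge-steps that select twice from the same tracked vertex or tree, each of which has probability $O(T^{-2})$.

The increments of $Z_t$ are bounded, so its martingale part is uniformly $O_P(\sqrt T)$. By Gronwall's inequality, $Z_T/T-z^{\omega_T}(1)\to0$ in probability, where
\[
(z^\omega)'=A^\omega z^\omega+\nu\mathbf z,\qquad z^\omega(\varepsilon)=0,
\]
with the same convention for the source. This is the forward equation of the branching process, integrated over birth times, which proves the convergence.

If $\omega_n\to\omega$, the clocks are uniformly bounded on $[\varepsilon,1]$. Hence $\int_\varepsilon^x(A^{\omega_n}-A^\omega)z^\omega$ and $\int_\varepsilon^x(\nu_n-\nu)$ tend to zero uniformly in $x$. Gronwall's inequality then gives continuity.
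\end{proof}

We record the density on which both remaining proofs rest. Consider an individual born at $x_0$ and selected exactly at the times $x_1<\dots<x_k$, and put $x_{k+1}=1$. With respect to $\prod_{j=1}^k\rho(x_j)\,dx_j$, this has density
\begin{equation}\label{jan}
\prod_{j=1}^kf(x_j,j)\prod_{j=0}^k\exp\Big(-\int_{x_j}^{x_{j+1}}f(x,j+1)\rho(x)\,dx\Big)=M_1(k)\prod_{j=0}^kR_{x_j,x_{j+1}}(j).
\end{equation}
Let $\ell(x)=\int_0^x\nu(b)R_{b,x}(0)\,db$ be the density of leaves at time $x$. It is continuous and at most one. A limit clock satisfies $\int_0^x\nu\ge px$, so then $\ell>0$ on $(0,1]$.

\begin{proof}[Proof of Theorem \ref{T2}(b)]
It suffices to find, for each $\omega\in\Omega$, a statistic with $Q\ge0$ on the orthant and $\Lambda_\omega(Q)<0$. Indeed, continuity and compactness then give $\varepsilon>0$ and finitely many statistics $D_j$ such that the open sets $\{\omega:\Lambda_\omega(Q_j)<-2\varepsilon\}$ cover $\Omega$. Reject when $\min_jD_j\le-\varepsilon T$. The power tends to one by \eqref{near} and Lemma \ref{Llln}, and Lemma \ref{Lnull} gives the required level.

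Fix $\omega\in\Omega$. Suppose first that $R_{r,s}$ violates \eqref{hankel} for some $m,n,(c_i)$. Take $r_0=r/2$, $I_1=(r-h,r]$ and $I_2=(s-h,s]$, with $h$ small. Let $X_j=z_j/\int_{I_j}\rho$ and
\[
Q=X_1^m\Big(\sum_{i=0}^nc_iX_1^iX_2^{n-i}\Big)^2 .
\]
The factorials in the score cancel the volumes of the ordered simplices. By \eqref{jan} and the left continuity of $f$, as $h\to0$,
\[
\Lambda_\omega(X_1^iX_2^j)\to\ell(r_0)R_{r_0,r}(0)\,R_{r,s}(i)\,R_{s,1}(i+j)M_1(i+j).
\]
Since $Q$ is homogeneous, $\Lambda_\omega(Q)$ tends to a positive multiple of $\sum c_ic_jR_{r,s}(m+i+j)$, which is negative.

Suppose instead that $M_1$ violates \eqref{hankel}. Take $r_0=1/2$, $I_1=(1-h,1]$ and $Q=X_1^m(\sum_ic_iX_1^i)^2$. Then $\Lambda_\omega(X_1^i)\to\ell(r_0)R_{r_0,1}(0)M_1(i)$, so again $\Lambda_\omega(Q)<0$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step 1: the statistic is observable.}
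The vertex-steps form a spanning tree, so every bridge of $G_T$ comes from a vertex-step. Suppose that one side of a bridge is a tree and does not contain the initial vertex. Then that side consists of a vertex and its descendants, and no edge-step has selected from it. Conversely, every such set of descendants of a non-initial vertex is a side of this kind.

Let $D'$ be the sum of the scores of all bridge sides that are trees, each rooted at its endpoint of the bridge. This is a function of the snapshot. Only sides with at most $K+1$ vertices contribute, with $K$ as in the proof of Lemma \ref{Lnull}. For large $T$, those that contain the initial vertex are nested, so there are at most $K+1$ of them. Hence $|D-D'|\le C$.

As in the previous proof, it now suffices to find, for each $\omega\in\Omega$, a spider statistic with $Q\ge0$ on the orthant and $\Lambda_\omega(Q)<0$.

\emph{Step 2: path lengths replace time stamps.}
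Put
\[
\zeta(x)=\int_x^1\sigma(u)f(u,1)\exp\Big(-\int_u^1f(\cdot,2)\rho\Big)du,\qquad \mu(dx)=\sigma(x)R_{x,1}(0)\,dx .
\]
Since $\sigma\le\rho$ and $f\ge c_0$, we have $\zeta(0)\le C_0/c_0$ and $\mu((0,1])\le1/c_0$. By Assumption \ref{A3} and $\sigma\ge c_1\nu$, the continuous function $\zeta$ is strictly decreasing and $\mu$ charges every interval.

An individual born at $x$ and its descendants form a path of $j$ vertices starting at it, free of edge-steps, with probability
\[
R_{x,1}(0)\,\zeta(x)^{j-1}/(j-1)! .
\]
This follows by induction on $j$, conditioning on the birth time of the only child.

To a polynomial $\Phi=\sum_j\phi_j\zeta^{j-1}/(j-1)!$ in $\zeta$, associate the linear form $X(\Phi)=\sum_j\phi_jz_j$. The score of a product of $k$ linear forms is a sum over the $k!$ matchings of the forms with the $k$ children. So \eqref{jan} gives
\begin{equation}\label{multi}
\Lambda_\omega\Big(\prod_{i=1}^kX(\Phi_i)\Big)=\int_{(0,1]^k}K_k(x_1,\dots,x_k)\prod_{i=1}^k\Phi_i(x_i)\,\mu(dx_i).
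\end{equation}
Here $K_0=\ell(1)$, and for $k\ge1$, $K_k$ is the symmetric function with
\[
K_k(x_1,\dots,x_k)=\ell(x_1)M_1(k)\prod_{j=1}^kR_{x_j,x_{j+1}}(j),\qquad x_1<\dots<x_k,\quad x_{k+1}=1 .
\]
The left side of \eqref{jan} shows that $0\le K_k\le C_0^kk!$. Thus \eqref{multi} extends continuously to all $\Phi_i\in L^1(\mu)$, and we use it to define $\Lambda_\omega$ on polynomials in such $X(\Phi_i)$. By the Stone--Weierstrass theorem, the polynomials in $\zeta$ are dense in $L^1(\mu)$.

It is therefore enough to find integers $m,l\ge0$, functions $\Phi_1,\Phi_2\in L^1(\mu)$ and a polynomial $\Pi$ in $X(\Phi_1),X(\Phi_2)$ such that
\begin{equation}\label{goal}
\Lambda_\omega\big(X(\zeta^l)^m\,\Pi^2\big)<0 .
\end{equation}
Indeed, \eqref{goal} persists when $\Phi_1,\Phi_2$ are approximated by polynomials in $\zeta$. The resulting $Q=(l!\,z_{l+1})^m\Pi^2$ is nonnegative on the orthant, whatever the signs of the approximating coefficients.

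\emph{Step 3: long paths force early selections.}
Suppose that $(R_{r,s}(k+1))_k$ is not Stieltjes. Then $\sum c_ic_jR_{r,s}(m+i+j)<0$ for some $m\in\{1,2\}$ and $(c_i)_{0\le i\le n}$. Take $r_0,I_1,I_2$ as in the previous proof, and put
\[
\Phi_j=\mathbf 1_{I_j}/\mu(I_j),\qquad \Pi=\sum_{i=0}^nc_iX(\Phi_1)^iX(\Phi_2)^{n-i}.
\]
Integrating out the variables that belong to $\Pi^2$, we write the left side of \eqref{goal} as
\begin{equation}\label{longleg}
\int_{(0,1]^m}\Gamma(u_1,\dots,u_m)\prod_{j=1}^m\zeta(u_j)^l\,\mu(du_j),
\end{equation}
where $\Gamma$ is bounded, symmetric and independent of $l$. For $u_1<\dots<u_m\le r_0$, with $u_{m+1}=r_0$, the multiplicativity of $R$ gives
\[
\Gamma(u_1,\dots,u_m)=\Gamma_h\,\ell(u_1)\prod_{j=1}^mR_{u_j,u_{j+1}}(j).
\]
The constant $\Gamma_h$ does not depend on $u$, and as $h\to0$,
\[
\Gamma_h\to R_{r_0,r}(m)\,R_{s,1}(m+2n)M_1(m+2n)\sum_{i,j}c_ic_jR_{r,s}(m+i+j)<0 .
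\]
Fix $h$ with $\Gamma_h<0$. Then $\Gamma<0$ almost everywhere on $(0,r_0]^m$. Choose $r_1\in(0,r_0)$ such that $\zeta(r_1)^m>\zeta(0)^{m-1}\zeta(r_0)$. The integral \eqref{longleg} is at most
\[
-c\,\zeta(r_1)^{ml}+C\big(\zeta(0)^{m-1}\zeta(r_0)\big)^l .
\]
The first term comes from $(0,r_1]^m$ and the second from the complement of $(0,r_0]^m$. For large $l$ the sum is negative, which proves \eqref{goal}.

Finally, suppose that $M_1$ violates \eqref{hankel}. Take $r_0=1/2$, $I_1=(1-h,1]$ and $\Pi=\sum_ic_iX(\Phi_1)^i$. If $m=1$, the same argument applies, now with $\Gamma_h\to R_{r_0,1}(1)\sum c_ic_jM_1(1+i+j)<0$. If $m=0$, then $\Lambda_\omega(\Pi^2)\to\ell(1)\sum c_ic_jM_1(i+j)<0$ directly.
\end{proof}

\subsection*{The proofs about Bernstein sequences and change points}

Part (a) of the next lemma is classical, and part (b) is known from \cite{BY,BD}. We include the short proofs. Part (c) recovers the term of $R$ that is dropped in (S$'$).

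\begin{lemma}\label{Lbern}
Let $f$ be a positive sequence and $M(k)=\prod_{d=1}^kf(d)$.
\begin{itemize}
\item[(a)] If $f$ is Bernstein, then $(e^{-\theta f(k+1)})_{k\ge0}$ is Stieltjes for all $\theta>0$. Conversely, if this sequence is Stieltjes for arbitrarily small $\theta>0$, then $f$ is Bernstein.
\item[(b)] If $f$ is Bernstein, then $M$ is Stieltjes.
\item[(c)] If $d\mapsto f(d+1)$ is Bernstein and $M$ is Stieltjes, then $f$ is Bernstein.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\pi$ in \eqref{bern} is finite, expand $\exp(\theta\int z^k\pi(dz))$ in a power series. The general case follows by truncating $\pi$. Conversely, a bounded Stieltjes sequence has its measure on $[0,1]$, so $(-1)^j\Delta^je^{-\theta f}\ge0$. For $j\ge1$, divide by $\theta$ and let $\theta\to0$.

(b) For each $j\ge1$, the sequence $k\mapsto1/f(j+k)=\int_0^\infty e^{-\theta f(j+k)}d\theta$ is Stieltjes by (a). Since $f$ is positive, nondecreasing and concave, $f(N+i)/f(N)\to1$ as $N\to\infty$. Hence
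\[
M(k)=\lim_{N\to\infty}f(N)^k\prod_{j=1}^N\frac{f(j)}{f(j+k)}
\]
is a limit of Stieltjes sequences.

(c) Write $f(k+2)=f(2)+bk+\int(1-z^k)\pi(dz)$. Let $Y\ge0$ have moments $M$, and let $Y'>0$ be its size-biased version. The moments $m_k=E(Y')^k$ satisfy
\[
m_{k+1}=f(k+2)m_k\quad(k\ge0),\qquad 0<m_{-1}=P(Y>0)/f(1)\le1/f(1).
\]
Since $m_k\le C^kk!$, the function $\varphi(\theta)=Ee^{-\theta Y'}$ is analytic on a half-plane $\operatorname{Re}\theta>-c$. Comparing power series at zero and continuing analytically gives
\[
-\varphi'(\theta)=f(2)\varphi(\theta)+b\theta\varphi'(\theta)-\int\big(\varphi(\theta z)-\varphi(\theta)\big)\pi(dz),\qquad\theta>0 .
\]
The last term is analytic because its integrand is $O(1-z)$, locally uniformly in $\theta$.

Integrate over $\theta\in(0,\infty)$. We have $\int-\varphi'=1$ and $\int\varphi=\int-\theta\varphi'=m_{-1}$. The last integrand is nonnegative, so Tonelli's theorem yields
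\[
f^*:=\frac1{m_{-1}}=f(2)-b-\int(z^{-1}-1)\,\pi(dz).
\]
In particular this integral is finite and $\pi\{0\}=0$. Also $f^*\ge f(1)$. Direct substitution shows that \eqref{bern} holds with the same $b$ and the measure $z^{-1}\pi(dz)+(f^*-f(1))\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For any clock, $R_{r,s}(k)=e^{-\theta f(k+1)}$ with $\theta=\int_r^s\rho$, and $\theta$ takes arbitrarily small positive values. By Lemma \ref{Lbern}(a,b), condition (S) holds if and only if $f$ is Bernstein. If (S$'$) holds, then $f(\cdot+1)$ is Bernstein by part (a), and so $f$ is Bernstein by part (c). Now apply Theorems \ref{T2} and \ref{T3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
By \eqref{bern} there is a subordinator $\xi$, possibly killed, with
\[
E\big(e^{-\xi(u)}\big)^k=e^{-u(f(k+1)-f(1))},\qquad k\ge0 .
\]
It has drift $b$ and killing rate $\pi\{0\}$, and its L\'evy measure is the image of $\pi$ on $(0,1)$ under $-\log$. By Lemma \ref{Lbern}(b), we can take an independent $Y\ge0$ with moments $M$.

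Fix $\theta>0$ and put $\lambda(u)=Ye^{-\xi(\theta-u)}$ on $[0,\theta]$. This function is nondecreasing. For $0=u_0<u_1<\dots<u_k<u_{k+1}=\theta$, the independence of the increments gives
\[
e^{-\theta f(1)}E\prod_{j=1}^k\lambda(u_j)=M(k)\prod_{j=0}^ke^{-(u_{j+1}-u_j)f(j+1)} .
\]
The right side is the density for the birth process to jump exactly at $u_1,\dots,u_k$ in $[0,\theta]$. That process does not explode. Integrating and summing over $k$ therefore shows that $\exp(\int_0^\theta\lambda-\theta f(1))$ has mean one. Tilt the law of $\lambda$ by this factor. Under the tilted law, the Poisson process with intensity $\lambda$ has exactly the densities above.

The law of a Cox process determines the law of its directing measure \cite[Theorem 13.7]{LP}. So the tilted laws of $\lambda(u)\,du$ are consistent as $\theta$ varies, and they extend to $[0,\infty)$. The last assertion is the continuous-time embedding \cite{AK}: among independent birth processes, the next to jump is chosen with probability proportional to its current rate.
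\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Fix any clock, and write $U_i(k)=\prod_{d\le k}f_i(d)/f_{i+1}(d)$. Each $R_{r,s}$ is a product of sequences of the forms $e^{-\theta f_i(k+1)}$ and $U_i$. So the stated conditions imply (S), by Lemma \ref{Lbern}(a,b).

Conversely, assume (S). Taking $r$ and $s$ in the same interval shows that each $f_i$ is Bernstein. Also $U_i=\lim_{h\downarrow0}R_{s_i,s_i+h}$ is Stieltjes. Thus (S) holds either for all clocks or for none, and Theorem \ref{T2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
By the Cauchy--Schwarz inequality, both (S) and (S$'$) require
\begin{equation}\label{cs}
R_{r,s}(2)^2\le R_{r,s}(1)R_{r,s}(3).
\end{equation}

(a) Let $\alpha_i$ be the successive values of $\alpha$, so that $U_i(k)=(k!)^{\alpha_i-\alpha_{i+1}}$. If $\alpha$ is nonincreasing, each $U_i$ is Stieltjes by Lemma \ref{Lbern}(b) applied to $d^{\alpha_i-\alpha_{i+1}}$, and Theorem \ref{T4} applies. If $\alpha_i<\alpha_{i+1}$, then $U_i$ is strictly log-concave. For every clock, \eqref{cs} then fails with $r=s_i$ and $s$ close to $s_i$.

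(b) Here $M_1$ is the moment sequence of a Gamma law, and
\[
R_{r,s}(k)=R_{r,s}(0)\,e^{-k\int_r^s\rho}\prod_{d=1}^k\frac{d+a(r)}{d+a(s)} .
\]
If $a(r)<a(s)$, the product is the $k$th moment of the $\mathrm{Beta}(1+a(r),a(s)-a(r))$ law. If $a(r)=a(s)$, it equals one. So (S) holds for all clocks when $a$ is nondecreasing. If $a(r)>a(s)$ for some $r<s$, the ratios $R_{r,s}(k+1)/R_{r,s}(k)$ are strictly decreasing, and \eqref{cs} fails for every clock.

In both families, the claims now follow from Theorems \ref{T2} and \ref{T3}.
\end{proof}

\end{document}
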